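# When Is the Equilibrium of an Earliest-$n$ Contest Unique?

Claude

*Autonomous unpublished manuscript*

### *– An Asymptotically Sharp Threshold for Independent Joining Times*

**Abstract**—In the earliest-$n$ crowdsensing contest of Xu et al., contributors share a reward $b$ in proportion to effort, a nature player adds a fixed effort $e_0>0$, and only the first $n$ to join are paid. The known uniqueness theorem concerns a simplified payoff, which treats a contributor's rank as independent of his opponents' efforts. We study the payoff that the mechanism actually delivers, for independent atomless joining times whose distributions may differ. As $n\to\infty$, the worst-case threshold for uniqueness of the Bayesian Nash equilibrium (BNE) is
$$e_0/b=\exp\big(-n+\sqrt{2n\ln n}+o(\sqrt n)\big).$$
Above it, the BNE is unique for every number of contributors and all such distributions. Below it, some non-identical distributions produce two equilibria. For every $n$, uniqueness holds if $e_0\ge 4b/5$. It holds for all $e_0>0$ when $n=1$, and it can fail for every $n\ge2$ when $e_0/b$ is small.

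## I. Introduction

A crowdsensing requester often values early data more than late data. Xu, Zhou, Mao, Chen and Li [1] proposed a Tullock contest for this setting that pays only the earliest $n$ contributors. Each contributor knows his joining time but not his rank. The requester tunes the mechanism by evaluating its equilibrium, so he needs that equilibrium to be unique.

Theorem 1 of [1] asserts uniqueness. Its proof first replaces the event of being among the earliest $n$ by the probability of that event. This turns the game into a contest with independent private values, a well understood class [2]–[4]. However, the replacement changes the payoff. A contributor is paid when few opponents precede him, and these are also the states in which his opponents exert little effort. We therefore ask: *when does the earliest-$n$ mechanism itself have a unique equilibrium?*

The difficulty is that an unpaid contributor dilutes the shares of the paid ones but gains nothing in that state. This breaks the usual state-by-state monotonicity argument. We first show that, when $n$ is large and $e_0$ is not too small, participants are unpaid with probability $O(1/n)$. This restores monotonicity in expectation. We then construct contests with two equilibria at nearly the same value of $e_0$.

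For independent atomless joining times, our contributions are the following.

- We determine the worst-case uniqueness threshold up to a factor $\exp(o(\sqrt n))$ as $n\to\infty$. The uniqueness statement includes asymmetric equilibria and holds for any number of contributors.
- We prove uniqueness for every $n$ when $e_0\ge4b/5$, and for every $e_0>0$ when $n=1$.
- We show that, with non-identical distributions, uniqueness can fail for every $n\ge2$. Three contributors suffice for $n=2$.

Section II gives the model and Section III bounds equilibrium efforts. Section IV states the main theorems, and Section V constructs multiple equilibria. Section VI discusses earlier work and Section VII concludes. The proofs are in the two appendices.

## II. System Model

This section defines the game and compares it with the one solved in [1].

### A. Basic Model

There are $N\ge n$ contributors. Contributor $i$ joins at an exogenous time $t_i\ge0$ and chooses an effort $e_i\ge0$ at unit marginal cost.

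**Assumption 1:** *The joining times are independent, with atomless distributions $F_1,\dots,F_N$, and $e_0>0$.*

Let $C(t)$ count the contributors who join before $t$, and let $C_i(t)$ count those other than $i$. Put
$$\Lambda(t)=\mathbb E[C(t)],\qquad v_i(t)=\mathbf 1\{C_i(t)<n\},\qquad q_i(t)=\mathbb P(C_i(t)\ge n).$$
As in the payment rule [1, Eq. (23)], contributor $i$ receives
$$\frac{b\,v_i(t_i)\,e_i}{e_0+\sum_{j=1}^Ne_j}.$$
We rescale efforts so that $b=1$. If $e_0\ge1$, zero effort is strictly dominant, so we take $e_0<1$ in all proofs.

### B. The Bayesian Game

A strategy is a Borel function $e_i(t)$. Write
$$Y_i=e_0+\sum_{j\ne i}e_j(t_j),\qquad S=Y_i+e_i(t_i).$$
The payoff of contributor $i$ from effort $x$ at time $t$ is
$$\mathbb E\Big[v_i(t)\frac{x}{x+Y_i}\Big]-x. \tag{1}$$

**Definition 1:** *(Bayesian Nash Equilibrium)* A profile is a BNE if $e_i(t)$ maximizes (1) for every $i$ and $F_i$-almost every $t$. Profiles that agree almost surely are identified.

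The marginal reward is $m_i(t,x)=\mathbb E[v_i(t)k(x,Y_i)]$, where
$$k(x,y)=\frac{y}{(x+y)^2}=\frac1{y+2x+x^2/y}.$$
Payoff (1) is either strictly concave or equal to $-x$. It therefore has a unique maximizer $\mathrm{BR}_i(t)\in[0,1]$, and randomization adds no equilibria. Since $m_i$ is nonincreasing in $t$, so is $\mathrm{BR}_i$. We always use the version of a BNE with $e_i(t)=\mathrm{BR}_i(t)$ for all $t$.

### C. Comparison with Existing Models

- **Payoff.** Equations (17)–(18) of [1] use $\mathbb E[v_i(t)]\,\mathbb E[x/(x+Y_i)]-x$ in place of (1). The two differ already for $N=2$, $n=1$ and uniform times on $[0,1]$. With $\phi(s)=x/(e_0+x+e_2(s))$, the actual reward is $\int_t^1\phi$, whereas the simplified reward is $(1-t)\int_0^1\phi$. We do not dispute uniqueness for the simplified payoff.
- **Distributions.** The model of [1] has a common distribution. Ours includes that case and also allows the distributions to differ.

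## III. Efforts and Participation

This section bounds equilibrium efforts. For use in Section V, we allow efforts to be capped.

**Definition 2:** *(Capped Equilibrium)* Given nonincreasing caps $c_i:[0,\infty)\to[0,\infty]$, a capped equilibrium is a profile with $e_i=\min\{\mathrm{BR}_i,c_i\}$ for all $i$.

Infinite caps give a BNE. Concavity gives the equilibrium conditions
$$m_i(t,e_i(t))\ge1\ \text{ if }e_i(t)>0,\qquad m_i(t,e_i(t))\le1\ \text{ if }e_i(t)<c_i(t). \tag{2}$$
A contributor *participates* if his effort is positive.

**Lemma 1:** *(Existence and Total Effort)* A capped equilibrium exists, and every capped equilibrium has $\mathbb E[S]\le1$. If $e_i(t)>0$, then $\mathbb E[v_i(t)/Y_i]\ge1$ and $q_i(t)\le1-e_0$.

**Proof:** See Appendix-I.B. ∎

Fix a time $t_0$ with $\Lambda(t_0)>0$, and put
$$\bar e=\max_ie_i(0),\qquad \xi=\min_ie_i(t_0).$$

**Lemma 2:** *(Early Efforts Are Comparable)* Consider a capped equilibrium whose caps are infinite on $[0,t_0]$, and let
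$$\eta=\mathbb P(C(t_0)\ge n)+\frac{\exp(1-\Lambda(t_0))}{e_0+2\bar e}.$$
Then $\xi\le(1-e_0)/\Lambda(t_0)$. If $\eta\le1/4$, then $\bar e\le3\xi+2\eta$. Moreover, for all $i$ and $t$,
$$\mathbb E\Big[\frac{v_i(t)}{Y_i}\Big]\le1-\frac{q_i(t)-\bar e}{2}+\mathbb E\Big[\min\Big\{\frac{2\bar e}{Y_i^2},\frac1{Y_i}\Big\}\Big]. \tag{3}$$

**Proof:** See Appendix-I.C. ∎

For a fixed $a>0$, define
$$\lambda_\pm=n-\sqrt{2n\ln n}\pm a\sqrt n .$$

**Lemma 3:** *(Bounds for Large $n$)* Let $\Lambda(t_0)=\lambda_-$. Consider a capped equilibrium whose caps are infinite on $[0,t_0]$ and whose expected number of participants is at most $10n$. If $n$ is large enough in terms of $a$ alone, then
$$\bar e\le4/n,\qquad e_0+n\xi\ge1/40, \tag{4}$$
and, for an absolute constant $c_0$ and all $i,t$,
$$\mathbb E\Big[\frac{v_i(t)}{Y_i}\Big]\le1+\frac{c_0}n-\frac{q_i(t)}2+\mathbb E\Big[\frac{\mathbf 1\{C_i(t_0)=0\}}{Y_i}\Big]. \tag{5}$$

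**Proof:** See Appendix-I.D. ∎

## IV. Uniqueness of the Bayesian Nash Equilibrium

This section states the main results and the two lemmas behind their uniqueness parts.

### A. The Threshold

Let $\theta_n=\exp(-n+\sqrt{2n\ln n})$.

**Theorem 1:** *(Uniqueness Threshold of the Earliest-$n$ Contest)* For every $\varepsilon>0$ there is $n_0$ such that the following hold for all $n\ge n_0$.

- (i) If $e_0/b\ge\theta_n\exp(\varepsilon\sqrt n)$, the contest has exactly one BNE for every $N\ge n$ and all distributions satisfying Assumption 1.
- (ii) If $0<e_0/b\le\theta_n\exp(-\varepsilon\sqrt n)$, there are $N$ and non-identical distributions satisfying Assumption 1 for which the contest has at least two BNEs.

**Proof:** See Appendix-I.G and Appendix-II.C. ∎

**Theorem 2:** *(Fixed $n$)* Under Assumption 1:

- (i) The contest has exactly one BNE if $e_0\ge4b/5$, or if $n=1$, or if $n=N$.
- (ii) For every $n\ge2$ and every sufficiently small $e_0/b>0$, some contest with $N=2n-1$ and non-identical distributions has at least two BNEs.

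**Proof:** See Appendix-I.H and Appendix-II.B. ∎

**Remark 1:** The threshold has a simple interpretation. With many rarely arriving contributors, the risk of being unpaid reaches about $1/n$ after $n-\sqrt{2n\ln n}$ expected arrivals, and ordinary participation stops. The probability that nobody has arrived by then is about $\theta_n$. When $e_0$ is much smaller than this, the chance of an empty contest can attract late effort.

### B. Comparing Two Equilibria

Let $\mathbf e,\mathbf e'$ be BNEs. For realized joining times, let $K$ be the set of the earliest $n$ contributors, and put
$$\delta_i=e_i'(t_i)-e_i(t_i),\qquad D=\sum_{i\in K}\delta_i^2,\qquad L=\sum_{i\notin K}\delta_i .$$
For $s\in[0,1]$, define
$$S_s=(1-s)S+sS',\qquad p_{i,s}=\frac{e_i(t_i)+s\delta_i}{S_s},\qquad h_s=\sum_{i\in K}p_{i,s}^2 .$$
Note that $1-h_s\ge e_0/S_s>0$.

**Lemma 4:** *(Comparison Inequality)* With $Q_s=D-\big(|L|/2+\sqrt{h_sD}\big)^2$,
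$$\int_0^1\mathbb E[Q_s/S_s^2]\,ds\le0. \tag{6}$$

**Proof:** See Appendix-I.E. ∎

If $N=n$, then $L=0$ and (6) forces $\mathbf e=\mathbf e'$. This is the classical argument of Rosen [5]. For $N>n$ we must control $L$. Call $(i,t)$ *active* if $e_i(t)+e_i'(t)>0$. We may assume that an active pair exists, since otherwise both profiles vanish.

**Lemma 5:** *(Unpaid Participants)* Let $N>n$, and suppose $q_i(t)\le q<1/2$ for every active pair. Let $\tau$ be the supremum of the active times, and put $M_i=(C_i(\tau)+1-n)^+$. Then $\Lambda(\tau)<n+1$. Almost surely,
$$L^2\le\sum_i\delta_i^2\,(1-v_i(t_i))M_i, \tag{7}$$
and for every active $(i,t)$,
$$\mathbb E[(1-v_i(t))M_i]\le q(3+\sqrt n). \tag{8}$$

**Proof:** See Appendix-I.F. ∎

## V. Contests with Multiple Equilibria

This section constructs the examples. Two contributors usually join first, but on rare occasions they meet late. Other contributors, who exert no effort, occupy enough ranks to make the order of that meeting matter.

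Let $n\ge2$, let $\rho>0$ be small, and let $0<\gamma<1$. Use the slots $I_r=[r,r+1)$ for $0\le r\le7$, with uniform joining times inside each slot.

| Contributor | Slots and probabilities |
|---|---|
| Contributor 1 | $I_3$ with $\rho^2$; $I_5$ with $\frac25\rho^6$; otherwise $I_0$ |
| Contributor 2 | $I_4$ with $\rho^4$; $I_6$ with $\rho^4$; otherwise $I_0$ |
| Each of $H$ *crowd* members | $I_1$ with $\gamma$; otherwise $I_7$ |
| Each of $n-2$ *fillers* | $I_2$ |
| One *gate* | $I_7$ with $\rho^3$; otherwise $I_2$ |

Let $P_0$ and $P_1$ be the probabilities that zero and exactly one crowd member join in $I_1$. Set
$$u=P_0\rho^5,\qquad w=1/100,\qquad e_0=wu\rho=P_0\rho^6/100. \tag{9}$$
Anyone who joins in $I_7$ has at least $n$ predecessors and exerts no effort.

We cap the fillers and the gate at zero from time 2 on. For contributor 2 we use two schemes.

- *Scheme I:* his cap is $\frac34u\rho$ from time 4 on.
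- *Scheme II:* his cap is $2u\rho$ on $[4,6)$ and zero from time 6 on.

All remaining caps are infinite. Only one contributor can join in each of $I_3,\dots,I_6$, so his effort is constant on that slot. Denote the efforts of contributor 1 in $I_3,I_5$ by $uX_1,uX_2$. Denote those of contributor 2 in $I_4,I_6$ by $u\rho W_1,u\rho W_2$.

**Lemma 6:** *(Two Late Outcomes)* Take a sequence of these contests, in which $n$ may vary, and choose a capped equilibrium for each scheme. Suppose that $\rho\to0$, that $\rho P_1/P_0\to0$, and that contributors 1 and 2 exert at least $\rho P_0$ in $I_0$. Then, eventually:

- $X_1,X_2\ge1/11$ under both schemes;
- the efforts of contributor 2 in $I_4$ and $I_6$ are unconstrained best responses under both schemes;
- $W_1<3/4$ under Scheme I, and $W_1>3/4$ under Scheme II.

**Proof:** See Appendix-II.A. ∎

The two profiles are therefore distinct BNEs once the zero caps are also slack, that is, once
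$$\mathbb E[v_f(t)/Y_f]\le1\quad\text{for every filler or gate }f\text{ and every }t\in I_2. \tag{10}$$
Appendix-II verifies this for two choices of crowd.

## VI. Related Work

**Crowdsensing contests.** Luo et al. [6] designed Tullock contests for contributors with private costs. Xu et al. [1] introduced the earliest-$n$ mechanism, and theirs is the work closest to ours.

**Existence.** Einy et al. [7], Haimanko [8], and Prokopovych and Yannelis [9] proved existence for broad classes of contests with incomplete information. We claim no novelty for existence, and include a short proof because we need caps.

**Uniqueness.** Wasser [2] and Ewerhart [3] treated independent private types. Ewerhart and Quartieri [4] gave general conditions that cover correlated private values, pure common values, and some interdependent values. Theorem 2(ii) shows that no such result can cover all earliest-$n$ contests under Assumption 1. The starting point of Lemma 4 is Rosen's monotonicity method [5], which is also used in [4]. Our additions are the equilibrium bounds on the unpaid participants and the matching construction. Chowdhury and Sheremeta [10] found multiple equilibria in a different Tullock model, with complete information and payoff spillovers.

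## VII. Conclusion

For independent atomless joining times, the worst-case uniqueness threshold of the earliest-$n$ contest is $\exp(-n+\sqrt{2n\ln n}+o(\sqrt n))$. Thus any fixed positive ratio $e_0/b$ guarantees uniqueness once $n$ is large, and the ratio $4/5$ does so for every $n$.

Two questions remain. We have not estimated $n_0$ or optimized the constant $4/5$. Also, our examples use non-identical distributions, so we have not decided uniqueness for identical distributions outside the ranges of Theorems 1(i) and 2(i).

## References

[1] Y. Xu, Y. Zhou, Y. Mao, X. Chen and X. Li. Can early joining participants contribute more? Timeliness sensitive incentivization for crowdsensing. arXiv:1710.01918, 2017.

[2] C. Wasser. Incomplete information in rent-seeking contests. *Economic Theory* 53, 2013.

[3] C. Ewerhart. Unique equilibrium in rent-seeking contests with a continuum of types. *Economics Letters* 125, 2014.

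[4] C. Ewerhart and F. Quartieri. Unique equilibrium in contests with incomplete information. *Economic Theory* 70, 2020.

[5] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33, 1965.

[6] T. Luo, S. S. Kanhere, H.-P. Tan, F. Wu and H. Wu. Crowdsourcing with Tullock contests: A new perspective. *IEEE INFOCOM*, 2015.

[7] E. Einy, O. Haimanko, D. Moreno, A. Sela and B. Shitovitz. On the existence of Bayesian Nash equilibrium in Tullock contests with incomplete information. *Journal of Mathematical Economics* 61, 2015.

[8] O. Haimanko. Bayesian Nash equilibrium existence in (almost continuous) contests. *Economic Theory* 71, 2021.

[9] P. Prokopovych and N. C. Yannelis. On monotone pure-strategy Bayesian-Nash equilibria of a generalized contest. *Games and Economic Behavior* 140, 2023.

[10] S. M. Chowdhury and R. M. Sheremeta. Multiple equilibria in Tullock contests. *Economics Letters* 112, 2011.

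[11] J. D. Esary, F. Proschan and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics* 38, 1967.

[12] K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics* 39, 1968.

[13] W. Tang and F. Tang. The Poisson binomial distribution – old & new. arXiv:1908.10024, 2019.

## Appendix-I: Proofs of Existence and Uniqueness

### A. Probabilistic Tools

*Harris's inequality* [11] states that bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

Let $C$ be a sum of independent Bernoulli variables with mean $\mu$. We use the Chernoff bounds
$$\mathbb P(C\ge r)\le\exp\Big(-\frac{(r-\mu)^2}{2r}\Big)\ \ (r\ge\mu),\qquad \mathbb P(C\le r)\le\exp\Big(-\frac{(\mu-r)^2}{2\mu}\Big)\ \ (r\le\mu),$$
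together with $\mathbb E[\exp(zC)]\le\exp(\mu(\exp z-1))$ and $\mathbb P(C=0)\le\exp(-\mu)$.

We also use $\mathbb P(C\ge\lfloor\mu\rfloor)\ge1/2$ [12]. Finally, the mass function of $C$ is log-concave [13, Section 4]. Hence $\mathbb E[C-r\mid C\ge r]$ is nonincreasing in the integer $r$ wherever it is defined.

### B. Proof of Lemma 1

Profiles of nonincreasing functions into $[0,1]$ form a convex subset of $\prod_iL^1(F_i)$. This set is compact by Helly's theorem, and the capped best response maps it into itself.

If profiles converge in $L^1$, then (1) converges uniformly in $x$, because $x/(x+y)$ is $1/e_0$-Lipschitz in $y\ge e_0$. The unique maximizers then converge pointwise, and hence in $L^1$. Schauder's theorem gives a fixed point. Changing it on null sets gives a capped equilibrium.

Every effort lies between zero and the best response, so every payoff is nonnegative by concavity. Summing the payoffs and applying Jensen's inequality gives
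$$\mathbb E[S]-e_0\le\mathbb E[1-e_0/S]\le\frac{\mathbb E[S]-e_0}{\mathbb E[S]}.$$
Since $e_0<1$, this yields $\mathbb E[S]\le1$. The remaining claims follow from (2) and $k(x,y)\le1/y\le1/e_0$. ∎

### C. Proof of Lemma 2

The first claim follows from $e_0+\xi\Lambda(t_0)\le\mathbb E[S]\le1$.

Let contributor $i$ attain $\xi$, and put $\mathcal A=\{1\le C_i(t_0)<n\}$. On $\mathcal A$ we have $Y_i\ge\xi$, so $k(\xi,Y_i)\ge1/(Y_i+3\xi)$. By (2),
$$1\ge\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}{Y_i+3\xi}\Big]. \tag{11}$$

For the second claim we may suppose $\bar e>3\xi$. Let $j$ attain $\bar e$, and put $\kappa=1/(Y_j+2\bar e)$. Since $\kappa\ge k(\bar e,Y_j)$, condition (2) gives $\mathbb E[\kappa]\ge1$.

Both $\kappa$ and $v_i(t_0)$ are nondecreasing in the joining times. Harris's inequality gives $\mathbb E[v_i(t_0)\kappa]\ge1-q_i(t_0)$. Removing the event $C_i(t_0)=0$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal A}\kappa]\ge1-\eta,\qquad \mathbb E[\mathbf 1_{\mathcal A}\kappa^2]\ge(1-\eta)^2\ge\tfrac12.$$
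Since $Y_i\le Y_j+\bar e$,
$$\frac1{Y_i+3\xi}\ge\frac{1}{1/\kappa-(\bar e-3\xi)}\ge\kappa+(\bar e-3\xi)\kappa^2 .$$
Substitution in (11) gives $1\ge1-\eta+(\bar e-3\xi)/2$, as required.

For (3), let $i$ be arbitrary and write $q=q_i(t)$. Independence and Lemma 1 give $\mathrm{Var}(Y_i)\le\bar e$. Using $1/y\ge2-y$ and Cauchy–Schwarz,
$$\mathbb E\Big[\frac{1-v_i(t)}{Y_i}\Big]\ge2q-\big(q\,\mathbb E[Y_i]+\sqrt{q\bar e}\big)\ge\frac{q-\bar e}2 .$$
Condition (2) at time zero gives $\mathbb E[k(\bar e,Y_i)]\le1$. Also $1/y-k(x,y)\le\min\{2x/y^2,1/y\}$. These two facts bound $\mathbb E[1/Y_i]$ from above, and subtracting the last display gives (3). ∎

### D. Proof of Lemma 3

All asymptotic estimates below are uniform in $N$, $e_0$, the distributions and the equilibrium. The Chernoff bounds give
$$\mathbb P(C(t_0)\ge n)\le\frac{\exp(-a\sqrt{2\ln n})}n=o(1/n),\qquad \mathbb P(C_i(t_0)<n/2)\le\exp(-n/10). \tag{12}$$
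If $\bar e>n^{-2}$, then $\eta=o(1/n)$ in Lemma 2. So in every case $\bar e\le3\xi+o(1/n)$. Since $\xi\le1/\lambda_-$, we get $\bar e\le4/n$.

By (11) and Cauchy–Schwarz, $\mathbb E[S]+3\xi\ge\mathbb P(\mathcal A)^2=1-o(1)$. The bound on the number of participants gives
$$\mathbb E[S]\le e_0+10n\bar e\le e_0+30n\xi+o(1).$$
This proves (4).

By (4), $Y_i\ge1/80$ when $C_i(t_0)\ge n/2$, and $Y_i\ge1/(40n)$ when $C_i(t_0)\ge1$. The last term of (3) is therefore at most
$$2\cdot80^2\,\bar e+40n\exp(-n/10)+\mathbb E\big[\mathbf 1\{C_i(t_0)=0\}/Y_i\big].$$
This proves (5). ∎

### E. Proof of Lemma 4

Multiply the conditions (2) for the two equilibria by $\delta_i$, subtract, and sum over $i$. This gives
$$\mathbb E\sum_{i\in K}\delta_i\big[k(e_i(t_i),Y_i)-k(e_i'(t_i),Y_i')\big]\le0 .$$
Put $\Delta=\sum_{i=1}^N\delta_i$. Along the segment between the profiles, the value of $k$ for contributor $i$ is $(1-p_{i,s})/S_s$. Its derivative in $s$ is
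$$-\big(\delta_i+(1-2p_{i,s})\Delta\big)/S_s^2 .$$
With $B_s=\sum_{i\in K}(1-2p_{i,s})\delta_i$, we obtain $\int_0^1\mathbb E[(D+\Delta B_s)/S_s^2]\,ds\le0$. Finally,
$$\Delta B_s\ge-\frac{(\Delta-B_s)^2}4=-\Big(\frac L2+\sum_{i\in K}p_{i,s}\delta_i\Big)^2\ge-\Big(\frac{|L|}2+\sqrt{h_sD}\Big)^2 .$$
This proves (6). ∎

### F. Proof of Lemma 5

Since $N>n$, each $q_i(t)$ tends to 1 as $t\to\infty$, so $\tau$ is finite. Some contributor $j$ has active times with supremum $\tau$. By continuity, $q_j(\tau)\le q$.

Write $C=C_j(\tau)$, $\mu=\mathbb E[C]$ and $\mathcal B=\{C\ge\lfloor\mu\rfloor\}$. Since $\mathbb P(\mathcal B)\ge1/2>q$, we have $\mu<n$, and hence $\Lambda(\tau)<n+1$. By log-concavity and Cauchy–Schwarz,
$$\mathbb E[(C-n)^+]\le q\,\mathbb E\big[C-\lfloor\mu\rfloor\mid\mathcal B\big]\le q\Big(1+\frac{\mathrm{Cov}(C,\mathbf 1_{\mathcal B})}{\mathbb P(\mathcal B)}\Big)\le q(1+\sqrt n).$$
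Because $C_i(\tau)\le C+1$, we have $M_i\le2+(C-n)^+$. This gives (8).

Almost surely, $L$ has at most $(C(\tau)-n)^+$ nonzero terms. This number is at most $M_i$ for every $i$, so Cauchy–Schwarz gives (7). ∎

### G. Proof of Theorem 1(i)

Existence follows from Lemma 1, and the case $N=n$ follows from Lemma 4. Let $N>n$, take $a=\varepsilon/20$, and choose $t_0$ with $\Lambda(t_0)=\lambda_-$. For large $n$,
$$e_0\ge n^2\exp(-\lambda_-)\ge\exp(-n).$$

If $\Lambda(t)\ge10n$, a Chernoff bound gives $1-q_i(t)\le\exp(-3n)<e_0$. By Lemma 1, nobody participates at such a time. Hence Lemma 3 applies to every BNE.

The last term of (5) is at most $\exp(1-\lambda_-)/e_0=O(n^{-2})$. Lemma 1 and (5) then give $q_i(t)=O(1/n)$ whenever $e_i(t)>0$. For any two BNEs, Lemma 5 thus applies with $q=O(1/n)$.

Let $G=\{C(t_0)\ge n/2\}$. On $G$, (4) gives $S_s\ge1/80$ and $h_s\le320/n\le1/4$, so $Q_s\ge(D-L^2)/2$. In every state, Cauchy–Schwarz gives $Q_s\ge-L^2/(4(1-h_s))$, and hence $Q_s/S_s^2\ge-L^2/(4e_0^2)$. Therefore
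$$\mathbb E\Big[\frac{Q_s}{S_s^2}\Big]\ge\frac12\mathbb E\Big[\frac{\mathbf 1_GD}{S_s^2}\Big]-3200\,\mathbb E[L^2]-\frac{\mathbb E[\mathbf 1_{G^c}L^2]}{4e_0^2}. \tag{13}$$
Put $\|\delta\|^2=\sum_i\mathbb E[\delta_i^2]$. We estimate the three terms separately.

*First term.* Condition on $t_i=t$, with $(i,t)$ active. By (12), the event $G\cap\{v_i(t)=1\}$ has conditional probability $P=1-o(1)$. The conditional mean of $S_s$ is at most $1+4/n$. Jensen's inequality gives
$$\mathbb E[\mathbf 1_Gv_i(t)S_s^{-2}\mid t_i=t]\ge\frac{P^3}{(1+4/n)^2}=1-o(1).$$
The first term is thus at least $(\frac12-o(1))\|\delta\|^2$.

*Second term.* By (7) and (8), $\mathbb E[L^2]=O(n^{-1/2})\|\delta\|^2$.

*Third term.* Let $V_i$ count the opponents of $i$ with $t_0\le t_j<\tau$. Its mean is at most $n+1-\lambda_-=o(n)$. On $G^c$,
$$M_i\le(V_i+1-n/2)^+\le\exp(6V_i+6-3n).$$
The right side is independent of $t_i$ and has mean at most $\exp(-3n+o(n))$. By (7) and $e_0^{-2}\le\exp(2n)$, the third term is $o(1)\|\delta\|^2$.

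These estimates are uniform in $s$. Combining (6) and (13) gives $0\ge(\frac12-o(1))\|\delta\|^2$, so the two equilibria coincide. ∎

### H. Proof of Theorem 2(i)

Existence and the case $n=N$ have been established, so let $N>n$.

*The case $e_0\ge4/5$.* By (2), a positive effort $x$ satisfies $k(x,y)\ge1$ for some $y\ge4/5$. Hence $x\le\sqrt y-y<1/10$, and
$$h_s\le\frac{S_s-e_0}{10S_s^2}\le\frac1{40e_0}\le\frac1{32}.$$

We claim that Lemma 5 applies with a value of $q$ satisfying
$$\frac{q(3+\sqrt n)}{1-q}\le2.7. \tag{14}$$
For $n\le60$, Lemma 1 allows $q=1/5$, which satisfies (14).

For $n>60$, apply Lemma 2 with $\Lambda(t_0)=n/2$. Then $\xi\le0.4/n$ and
$$\eta\le\exp(-n/8)+\tfrac54\exp(1-n/2)\le\frac1{20n},$$
so $\bar e\le1.3/n$. If $e_i(t)>0$, Lemma 1 and (3) give $q_i(t)\le(1+4/e_0^2)\bar e\le10/n$. The value $q=10/n$ satisfies (14).

Given $t_i=t$, both $S_s^{-2}$ and $v_i(t)$ are nondecreasing in the other joining times, while $(1-v_i(t))M_i$ is nonincreasing. For active $(i,t)$, two applications of Harris's inequality, with (8) and (14), give
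$$\mathbb E[(1-v_i(t))M_iS_s^{-2}\mid t_i=t]\le2.7\,\mathbb E[v_i(t)S_s^{-2}\mid t_i=t].$$
By (7), $\mathbb E[L^2/S_s^2]\le2.7\,\mathbb E[D/S_s^2]$. Minkowski's inequality now yields
$$\mathbb E[Q_s/S_s^2]\ge\Big(1-\Big(\frac{\sqrt{2.7}}2+\frac1{\sqrt{32}}\Big)^2\Big)\mathbb E[D/S_s^2].$$
The inner sum is less than $0.999$, so (6) forces $D=0$ almost surely. Every active type is among the earliest $n$ with probability at least $4/5$. Hence every $\delta_i$ vanishes almost surely.

*The case $n=1$.* Put $d(t)=\max_i|e_i'(t)-e_i(t)|$. For $0\le x\le1$ and $e_0\le y\le N$,
$$-\partial_xk\ge\frac{2e_0}{(N+1)^3},\qquad|\partial_yk|\le e_0^{-2}.$$
Suppose $x'=e_i'(t)>x=e_i(t)$, and let $m_i'$ be the marginal reward against $\mathbf e'$. Then $m_i'(t,x')\ge1\ge m_i(t,x)$ and $\mathbb E[v_i(t)]\ge e_0$. When $v_i(t)=1$, no opponent joins before $t$. Therefore
$$\frac{2e_0^2(x'-x)}{(N+1)^3}\le m_i(t,x)-m_i(t,x')\le m_i'(t,x')-m_i(t,x')\le e_0^{-2}\int_t^\infty d(s)\,\Lambda(ds).$$
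The same holds with the equilibria exchanged. Thus $d(t)\le\Gamma\int_t^\infty d(s)\Lambda(ds)$ for a constant $\Gamma$. Since $\Lambda$ is continuous with total mass $N$, iteration gives $d(t)\le(\Gamma N)^r/r!$ for every $r$. Hence $d=0$. ∎

## Appendix-II: Proofs of Multiplicity

### A. Proof of Lemma 6

A contributor in $I_3,\dots,I_6$ follows all $n-2$ fillers. He is paid exactly when at most one of his remaining opponents precedes him. Call contributors 1 and 2 each other's *partner*. The *main event* is that no crowd member joins in $I_1$ and the partner does not join in $I_0$.

*Negligible events.* Outside the main event, payment requires the gate to join in $I_7$. There are two possibilities, which we bound using $k(x,y)\le1/y$.

- The partner joins in $I_0$ and no crowd member joins in $I_1$. This adds at most $P_0\rho^3/(\rho P_0)=\rho^2$ to the marginal reward.
- Exactly one crowd member joins in $I_1$ and the partner joins after the contributor. For contributor 1 this adds at most $2P_1\rho^7/e_0=o(1)$. For contributor 2 it adds at most $P_1\rho^9/e_0=o(\rho)$.

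*Contributor 1.* On the main event he is always paid in $I_3$. In $I_5$ he is paid if his partner joins in $I_6$. If the partner joins in $I_4$, payment also requires the gate to join in $I_7$, and this adds at most $P_0\rho^7/e_0=O(\rho)$.

The function $k$ is homogeneous of degree $-1$. By (9), his marginal rewards in $I_3$ and $I_5$ are
$$\sum_{r=1}^2\frac{w+W_r}{(X_1+\rho(w+W_r))^2}+o(1),\qquad \frac{w+W_2}{(X_2+\rho(w+W_2))^2}+o(1).$$
The caps give $W_r\le2$, so both expressions would diverge at zero effort. By (2), both equal 1. Thus
$$X_1^2=2w+W_1+W_2+o(1),\qquad X_2^2=w+W_2+o(1). \tag{15}$$
In particular, $X_1,X_2\ge1/11$ eventually.

*Contributor 2.* Let $g_1,g_2$ be his marginal rewards in $I_4,I_6$ at his equilibrium efforts. On the main event he is paid exactly when he precedes his partner or the gate joins in $I_7$. For $g_2$, the case in which the partner joins in $I_5$ adds at most $P_0\rho^9/e_0=O(\rho^3)$. Therefore
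$$g_1=k(\rho W_1,X_1+\rho w)+\tfrac25\rho\,k(\rho W_1,X_2+\rho w)+o(\rho),$$
$$g_2=k(\rho W_2,X_1+\rho w)+o(\rho).$$
Expanding $k$ in its first argument gives
$$g_r=\frac1{X_1}+o(1),\qquad \frac{g_1-g_2}{\rho}=\frac2{5X_2}-\frac{2(W_1-W_2)}{X_1^2}+o(1). \tag{16}$$

*Scheme I.* Suppose $W_1=3/4$ along a subsequence. Then $g_1\ge1$, so $X_1\le1+o(1)$, and (15) gives $W_2\le0.23+o(1)$. Since $W_2$ is below its cap, $g_2\le1$. It follows that $X_1\to1$, $W_2\to0.23$ and $X_2^2\to0.24$. By (16),
$$\frac{g_1-g_2}\rho\to\frac{0.4}{\sqrt{0.24}}-1.04<0.$$
This contradicts $g_1\ge1\ge g_2$. So eventually $W_2\le W_1<3/4$, and the cap is slack in both slots.

*Scheme II.* Here $W_2=0$. By (15) and (16), $W_1=0$ would eventually give $g_1>1$, and $W_1=2$ would eventually give $g_1<1$. Both contradict (2). Hence $g_1=1$, so $X_1\to1$, $W_1\to0.98$ and $X_2\to0.1$. Now
$$\frac{g_1-g_2}\rho\to4-1.96>0 .$$
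Thus $g_2<1$ eventually, and zero is an unconstrained best response in $I_6$. ∎

### B. Proof of Theorem 2(ii)

Fix $n\ge2$. Take $H=n-2$ and $\gamma=1-\rho^{1/n}$, and let $\rho\to0$. Then $N=2n-1$ and $\rho/P_0=\rho^{2/n}\to0$. By (9), $e_0$ takes every sufficiently small positive value.

Only $n$ contributors can join before time 2, namely contributors 1 and 2 and the crowd. Each is then certainly paid, so each exerts a constant effort $z_i$ before time 2. All $n$ join before time 2 with probability $1-o(1)$.

Put $Z=e_0+\sum_iz_i\le n+1$. Condition (2) gives
$$\frac{Z-z_i}{Z^2}\le1+o(1).$$
Summing over $i$ gives $Z\ge(n-1)/n-o(1)$. The largest effort $z_j$ is therefore eventually at least $1/(3n)$.

Since $k(z_j,\cdot)\le1/(4z_j)$ is bounded, equality in (2) gives $(Z-z_j)/Z^2=1+o(1)$. Hence $z_i\ge z_j-o(1)\ge1/(4n)$ for every $i$. Lemma 6 applies.

It remains to check (10). A filler or gate $f$ in $I_2$ is among the earliest $n$ with probability $o(1)$. If contributor 1 or 2 joins in $I_0$, then $Y_f\ge1/(4n)$. Otherwise $Y_f\ge u/11$, and this case has probability $O(\rho^6)$. Thus
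$$\mathbb E[v_f(t)/Y_f]\le o(1)+O(\rho/P_0)=o(1),$$
which proves (10). ∎

### C. Proof of Theorem 1(ii)

It suffices to show that, along any sequence with $n\to\infty$ and $0<e_0\le\theta_n\exp(-\varepsilon\sqrt n)$, the construction eventually has two BNEs.

Take $a=\varepsilon/20$, $H=n^4$ and $\gamma=\lambda_+/H$. Then
$$P_0=(1+o(1))\exp(-\lambda_+),\qquad P_1/P_0\le2n.$$
Define $\rho$ by (9). For large $n$ we have $\rho\le\exp(-3a\sqrt n)$, so $\rho P_1/P_0\to0$.

The time $t_0$ with $\Lambda(t_0)=\lambda_-$ lies in $I_1$, before any cap is finite. The expected number of participants is at most $\lambda_++2$. Hence Lemma 3 applies under both schemes. By (4), $\xi\ge1/(41n)\ge\rho P_0$, so Lemma 6 applies as well.

We verify (10) using (5). The event $C_f(t_0)=0$ requires contributors 1 and 2 to miss $I_0$, and no crowd member to join before $t_0$. Its probability is $O(\rho^6\exp(-\lambda_-))$, and on it $Y_f\ge u/11$. The last term of (5) is therefore
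$$O\big(\rho\exp(\lambda_+-\lambda_-)\big)=O\big(\exp(-a\sqrt n)\big). \tag{17}$$

Let $J\sim\mathrm{Bin}(H,\gamma)$ count the crowd members in $I_1$. For $t\in I_2$ we have $q_f(t)\ge\mathbb P(J\ge n)$. Since $n^2/H\to0$, Stirling's formula gives, uniformly over integers $r\in[n,n+a\sqrt n/2]$,
$$\mathbb P(J=r)=(1+o(1))\frac{\lambda_+^r\exp(-\lambda_+)}{r!}=\frac{1+o(1)}{\sqrt{2\pi n}}\exp\Big(-\frac{(r-\lambda_+)^2}{2n}\Big).$$
In this range, $0\le r-\lambda_+\le\sqrt{2n\ln n}-a\sqrt n/2$. Summing over $r$ gives, for some constant $c_a>0$,
$$n\,q_f(t)\ge c_a\exp\big(a\sqrt{(\ln n)/2}\big)\to\infty .$$
Together with (17), this makes the right side of (5) smaller than 1 for large $n$. Hence (10) holds, and the two capped equilibria are distinct BNEs. ∎
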